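# Recovering natural path-specific effects from recanting twins when the covariates are a random sample of causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural path-specific effects (PSEs) through an intermediate confounder depend on the unidentified joint law of its counterfactual values. Recanting-twin PSEs are identified, but can have the wrong sign and ranking. We show that the missing dependence can be learned from cross-sectional data under an assumption on how covariates come to be measured.

Suppose that the confounder is determined by independent causes, each measured independently with the same unknown probability $p$. We extrapolate the twin functional in the size of the adjustment set, up to the point where the covariates would explain all the variance. Suppose also that no cause accounts for more than a share $\tau$ of that variance, and that interactions of order above $k$ account for at most $\varepsilon$. The resulting effects are then within $2\kappa\{\sqrt{\tau(p^{-k}-1)}+\varepsilon\}$ of the natural PSEs, in root mean square over the selection of covariates, where $\kappa$ is an identified scale. Neither monotonicity nor absence of mediator–confounder interaction is needed, and the bound is minimax optimal up to a universal constant.

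When the selection probabilities are only bounded by a known number, we give intervals with guaranteed coverage for every function of the causes. Finally, for categorical variables with many small categorical causes and negligible interactions of very high order, we recover the law of the fully adjusted regression. If these causes exhaust the structural errors, this yields every natural PSE in any acyclic graph. If instead $p$ is known and positivity holds given all causes, it yields sharp bounds even when the unmeasured causes are confounders.

## 1 Introduction

Natural effects attribute the effect of an exposure to the mechanisms that transmit it within each individual (Robins and Greenland, 1992; Pearl, 2001). With an intermediate confounder $Z$ and a mediator $M$, two of the four natural PSEs involve both $Z(0)$ and $Z(1)$. They are unidentified even when the structural errors are independent (Avin et al., 2005). Recanting twins restore identification by replacing one of these values with a random draw, made conditionally on baseline covariates (Díaz, 2024; Vo et al., 2024).

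Le et al. (2026) asked whether the resulting effects can stand in for the natural ones. Their simulations showed frequent disagreement in sign and ranking, strongly influenced by the correlation between $Z(0)$ and $Z(1)$. They regarded this correlation as unlearnable in practice, and called for improved twin effects or for conditions that ensure agreement without monotonicity.

Classical sufficient conditions for identification include monotonicity of a binary confounder and absence of interaction (Tchetgen Tchetgen and VanderWeele, 2014). Without such conditions, the strongest result is that of Levis and Bonvini (2026), who extend Miles et al. (2017). They obtain sharp bounds by optimal transport conditional on the measured covariates, and show that twin effects can lie outside these bounds. Because the bounds are sharp, any improvement needs a further assumption.

In this paper, that assumption concerns the measurement of covariates. A twin shares with its subject the causes of $Z$ that are adjusted for, and a twin that shared all of them would give the natural effect. If the measured causes are a random sample of all causes, the way the twin functional changes when covariates are removed indicates what would happen if the missing ones were added.

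Random selection of covariates was proposed by Altonji et al. (2005) for omitted-variable bias in linear and linear-index models; see also Oster (2019) and Diegert et al. (2025). In the additive case, our construction parallels the estimation of a genetic correlation from a sample of markers (Lee et al., 2012). The extrapolation is in the spirit of Cook and Stefanski (1994). Its analysis uses Horvitz–Thompson weights, as in subgraph counting under vertex sampling (Horvitz and Thompson, 1952; Klusowski and Wu, 2018). Our contribution is a non-parametric theory for cross-world quantities, including calibration of the unknown sampling fraction, a matching lower bound, and recovery of the whole counterfactual law.

Section 2 describes how twins depend on the adjustment set. Section 3.1 introduces calibrated twins and determines their worst-case error. Section 3.2 gives bounds that allow unequal selection probabilities and unmeasurable noise. Section 3.3 treats general graphs and unmeasured confounding, and Section 3.4 treats dependent causes and estimation. Section 4 discusses limitations. Proofs are in the appendices.

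## 2 Effect decomposition and the adjustment set

Let $A$ be a binary exposure and $Y$ an outcome. All statements are conditional on core covariates $W$, which we omit from the notation. These include the baseline confounders and any other covariates chosen deliberately. We assume the structural model

$$Z(b)=f_Z(b,X),\qquad M(b,z)=f_M(b,z,U_M),\qquad Y(b,z,m)=f_Y(b,z,m,U_Y),$$

where $A,X,U_M,U_Y$ are mutually independent. This is the usual non-parametric structural equation model with independent errors (NPSEM-IE), with the error of $Z$ written as a list of *causes* $X=(X_1,\dots,X_d)$.

Only the causes indexed by a set $S\subseteq[d]=\{1,\dots,d\}$ are measured. The *observed law* is that of $(X_S,A,Z,M,Y)$. The number $d$ need not be known.

### 2.1 Natural path-specific effects

Fix exposure levels $a\ne a^*$ and put

$$\begin{aligned}
Y_0&=Y(a,Z(a),M(a,Z(a))), & Y_1&=Y(a^*,Z(a),M(a,Z(a))),\\
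Y_2&=Y(a^*,Z(a^*),M(a,Z(a))), & Y_3&=Y(a^*,Z(a^*),M(a,Z(a^*))),\\
Y_4&=Y(a^*,Z(a^*),M(a^*,Z(a^*))).
\end{aligned}$$

The natural PSEs $\psi_j^{ne}=E(Y_{j-1}-Y_j)$, $j=1,\dots,4$, correspond to $A\to Y$, $A\to Z\to Y$, $A\to Z\to M\to Y$ and $A\to M\to Y$. We assume the usual integrability and positivity conditions. These identify $E(Y_j)$ for $j\ne2$, as well as

$$c(z,z')=E\{Y(a^*,z,M(a,z'))\}=\int E(Y\mid a^*,z,m)\,dP(m\mid a,z').$$

The remaining mean is $E(Y_2)=E\,c(Z(a^*),Z(a))$.

We also assume an identified representation

$$c(z,z')=c_1(z)+c_2(z')+\langle h(z),Bh(z')\rangle. \tag{1}$$

Here $h$ takes values in a separable Hilbert space, $B$ is a bounded operator, the variables $c_i(Z(b))$ are integrable, and the $h(Z(b))$ are square integrable. Subject to these moment conditions, (1) holds automatically in each of the following cases:

- $Z$ is categorical. Take $h(z)$ to be the indicator vector of $z$, and $B$ the matrix $c$.
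- $M$ is categorical. Let $h(z)$ stack the vectors $(E(Y\mid a^*,z,m))_m$ and $(P(m\mid a,z))_m$.
- The outcome regression is linear with a $zm$ interaction. Take $h(z)=(z,E(M\mid a,z))$.

Define

$$H_b=h(Z(b))-Eh(Z(b)),\qquad \sigma^2=E\|H_0\|^2+E\|H_1\|^2,\qquad \kappa=\sigma^2\|B\|/2 .$$

If $\kappa=0$, all four effects are identified, so suppose $\kappa>0$. Put $\rho=E\langle H_{a^*},BH_a\rangle/\kappa\in[-1,1]$. Let $\mu$ be the mean of $c$ under the product of the laws of $Z(a^*)$ and $Z(a)$. Then

$$\psi_2^{ne}=E(Y_1)-\mu-\kappa\rho,\qquad \psi_3^{ne}=\mu+\kappa\rho-E(Y_3), \tag{2}$$

and $\rho$ is the only unidentified quantity.

We call Scenario 1.1 of Le et al. (2026) the *Gaussian scenario*. In it, $(Z(0),Z(1))$ is bivariate normal with unit variances, and (1) holds with $h(z)=z$ and a scalar $B=\theta$. For $\theta\neq0$ we have $\kappa=|\theta|$, and $\rho$ equals $\operatorname{corr}\{Z(0),Z(1)\}$ times the sign of $\theta$.

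### 2.2 Recanting twins with a random adjustment set

For $R\subseteq[d]$, write $\Pi_R=E(\,\cdot\mid X_R)$. Let $\tilde Z_R(b)$ be a conditionally independent draw from the law of $Z(b)$ given $X_R$. The twin effects adjusted for $X_R$ are

$$\begin{aligned}
\psi_2^{rt}(R)&=E\{c(Z(a),\tilde Z_R(a))-c(Z(a^*),\tilde Z_R(a))\},\\
\psi_3^{rt}(R)&=E\{c(\tilde Z_R(a^*),Z(a))-c(\tilde Z_R(a^*),Z(a^*))\}.
\end{aligned}$$

They depend on $R$, although no $X_i$ is a confounder. In both, $E(Y_2)$ is replaced by $\mu+\kappa\rho(R)$, where

$$\rho(R)=E\langle \Pi_RH_{a^*},B\Pi_RH_a\rangle/\kappa .$$

In particular, $\rho(\emptyset)=0$ and $\rho([d])=\rho$. The share of variance explained by $X_R$ is

$$q(R)=\{E\|\Pi_RH_0\|^2+E\|\Pi_RH_1\|^2\}/\sigma^2 .$$

Both quantities are identified for $R\subseteq S$, because $\Pi_Rh(Z(b))=E\{h(Z)\mid A=b,X_R\}$.

**Assumption 1.** The causes $X_1,\dots,X_d$ are independent. Each may be a vector.

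**Assumption 2.** The set $S$ contains each index $i$ independently with probability $p_i$. It is drawn once for the study, independently of the subjects' variables.

The structural model is fixed throughout, and $P_S$ and $E_S$ refer to the draw of $S$. Assumption 1 is relaxed in Section 3.4.

Under Assumption 1, the components $H_{b,T}=\sum_{R\subseteq T}(-1)^{|T\setminus R|}\Pi_RH_b$ lie in mutually orthogonal subspaces for distinct $T$, and $\Pi_RH_b=\sum_{T\subseteq R}H_{b,T}$ (Hoeffding, 1948; Efron and Stein, 1981). For non-empty $T$, set

$$w_T=\frac{E\|H_{0,T}\|^2+E\|H_{1,T}\|^2}{\sigma^2},\qquad \rho_T=\frac{E\langle H_{a^*,T},BH_{a,T}\rangle}{\kappa}.$$

Orthogonality and the inequality $2xy\le x^2+y^2$ give

$$|\rho_T|\le w_T,\qquad \sum_Tw_T=1,\qquad \sum_T\rho_T=\rho,\qquad (w_T,\rho_T)\text{ is identified if }T\subseteq S. \tag{3}$$

Sums over $T$ exclude the empty set. For an integer $k\ge1$, define

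$$\tau_k=\max_i\sum_{T\ni i,\ |T|\le k}w_T,\qquad \varepsilon_k=\sum_{|T|>k}w_T,\qquad \delta_k=\sqrt{\tau_k(p^{-k}-1)}+\varepsilon_k,$$

where $p$ will be the common selection probability. Thus $\tau_k$ is the largest share of variance involving one cause, up to order $k$, and $\varepsilon_k$ is the share due to higher-order interactions.

A sequence of models is *diffuse* if $\tau_k\to0$ for every $k$ and $\lim_{k\to\infty}\limsup\varepsilon_k=0$. The second condition is the noise stability of Benjamini et al. (1999). With $p$ fixed, diffuseness implies $\inf_k\delta_k\to0$. It holds, for example, in liability models with non-monotone or discontinuous links.

**Proposition 1.** *Under Assumption 1, let $L=\sum_i\ell_i(X_i)\in\mathbb R^r$ have centred summands and identity covariance, with $r$ fixed and $\max_i\|\ell_i\|_\infty\to0$. Suppose that $(h(Z(0)),h(Z(1)))=g(L)$, where $g$ is a fixed map into a Euclidean space and is not almost everywhere constant. If $g$ is Lipschitz, or bounded and almost everywhere continuous, the sequence is diffuse.*

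## 3 From recanting-twin to natural effects

### 3.1 Agreement in magnitude, sign and ranking after calibration

Consider the identified polynomials

$$C(t)=\sum_{T\subseteq S}t^{|T|}\rho_T=\sum_{R\subseteq S}t^{|R|}(1-t)^{|S\setminus R|}\rho(R),$$

$$Q(t)=\sum_{T\subseteq S}t^{|T|}w_T=\sum_{R\subseteq S}t^{|R|}(1-t)^{|S\setminus R|}q(R).$$

For $t\in[0,1]$, they average $\rho(R)$ and $q(R)$ over adjustment sets that keep each measured cause with probability $t$. The ordinary twin corresponds to $t=1$.

We continue past that point until all variance is explained. Let $\hat t$ be the unique positive solution of $Q(\hat t)=1$, with $\hat t=1$ if $Q\equiv0$. The *calibrated twin effects* $\psi_j^{cal}$ are obtained by substituting $C(\hat t)$ for $\rho$ in (2), and keeping $\psi_1^{ne}$ and $\psi_4^{ne}$. They are functionals of the observed law, involve no tuning parameter, and sum exactly to the total effect.

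Truncating both polynomials at degree $k$ gives $C_k$ and $Q_k$, and hence effects $\psi_{j,k}^{cal}$ in the same way.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $p_i=p\in(0,1)$ for all $i$. Then, for every path $j$ and every $k$,*

$$\{E_S(\psi_{j,k}^{cal}-\psi_j^{ne})^2\}^{1/2}\le2\kappa\min(1,\delta_k),\qquad E_S|\psi_j^{cal}-\psi_j^{ne}|\le4\kappa\inf_l\delta_l .$$

*If the four natural PSEs are at distance at least $\Delta>0$ from zero and from one another, then the $\psi_{j,k}^{cal}$ reproduce all their signs and their ranking with probability at least $1-16\kappa^2\delta_k^2/\Delta^2$.*

Along diffuse sequences with fixed $p$ and bounded $\kappa$, the error therefore vanishes, however small $p$ is. The reason is that $C(1/p)$ and $Q(1/p)$ are unbiased for $\rho$ and $1$. Since the second target is known, $Q$ can be used to locate the unknown point $1/p$.

**A toy example.** Let the $X_i$ be standard normal, and take $a=1$, $a^*=0$ and

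$$Z(0)=d^{-1/2}\sum_iX_i,\qquad Z(1)=1+d^{-1/2}\sum_ie_iX_i,\qquad e_i\in\{-1,1\},$$

$$M(b,z)=z+U_M,\qquad Y(b,z,m)=zm-\tfrac54z+\tfrac14m+U_Y, \tag{4}$$

with standard normal errors. Then $\rho=d^{-1}\sum_ie_i$ and $\psi_2^{ne}=-\psi_3^{ne}=\frac34-\rho$.

Take $\rho=\frac12$, so that $\psi_2^{ne}=\frac14$. As $d\to\infty$, $\psi_2^{rt}(S)=-\psi_3^{rt}(S)\to\frac p2-\frac14$. For $p<\frac12$, ordinary twins thus reverse both signs and the order of the two effects, although their decomposition has no remainder. In contrast, $C(\hat t)$ is the mean of the $e_i$ over $S$, which converges to $\rho$.

In this additive example, $C(\hat t)=C(1)/Q(1)$ is the correlation between the fitted values of the two arms. That simpler rule fails under interactions. Suppose half the variance comes from small main effects with $\rho_T=w_T$, and half from small pairwise terms with $\rho_T=-w_T$. Then $\rho=0$, but $C(1)/Q(1)\to(1-p)/(1+p)$.

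The next result shows that both terms of $\delta_k$ are unavoidable, even in the Gaussian scenario.

**Theorem 2.** *Fix $p\in(0,1)$, $k\ge1$, $\tau\in(0,1]$ and $\varepsilon\in[0,1]$. Fix all parameters of the Gaussian scenario except the correlation, with $\theta\ne0$. Let $\mathcal M$ consist of the models of this scenario with independent standard normal causes, $p_i=p$, $\tau_k\le\tau$ and $\varepsilon_k\le\varepsilon$. For $j=2,3$, every function $\tilde\psi$ of $S$, $d$, $p$ and the observed law satisfies*

$$\sup_{\mathcal M}\{E_S(\tilde\psi-\psi_j^{ne})^2\}^{1/2}\ \ge\ \frac\kappa6\min\Big\{1,\sqrt{\tau(p^{-k}-1)}+\varepsilon\Big\}.$$

Hence $\psi_{j,k}^{cal}$, which does not use $p$, is minimax within a factor of 12 for all $p,k,\tau,\varepsilon$. Uniform recovery over these classes is possible if and only if $\tau(p^{-k}-1)\to0$ and $\varepsilon\to0$. For fixed $p$, the critical interaction order is $\log(1/\tau)/\log(1/p)$.

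### 3.2 Non-parametric bounds under unequal selection

Theorem 1 requires equal selection probabilities, and it is informative only when $\delta_k$ is small. We now assume only that $p_i\le p$ for a known $p$. Stronger causes may be more likely to be measured, and unmeasurable noise is allowed as a cause with $p_i=0$.

Let $w_T^\pm=(w_T\pm\rho_T)/2\ge0$. Fix $k\ge1$ and $\eta>0$, and define $N^\pm$ as the value of the linear program

$$\max\sum_{T\subseteq S,\ |T|\le k}y_T\quad\text{subject to}\quad 0\le y_T\le p^{-|T|}w_T^\pm,\qquad \sum_{T\ni i}y_T\le\eta\ \text{ for all }i .$$

The last constraint limits the contribution of any one cause. We borrow this device from private subgraph counting (Kasiviswanathan et al., 2013).

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold with $p_i\le p$ for all $i$, where $0<p\le1$. For $\alpha\in(0,1)$, put $s=\sqrt{k\eta/\alpha}$ and*

$$I=[\,2N^+-1-2s,\ \ 1-2N^-+2s\,].$$

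*Then $P_S(\rho\in I)\ge1-\alpha$, whatever the values of $\tau_k$ and $\varepsilon_k$. If all $p_i=p$, the expected length of $I$ is at most*

$$2\delta_k+\frac{2k\tau_k}{p^k\eta}+4s .$$

Through (2), $I$ gives simultaneous bounds on all four natural PSEs. If a sign or ranking is reported only when it holds throughout $I$, the probability of any false report is at most $\alpha$. Along a diffuse sequence with all $p_i$ equal to a fixed $p$, the expected length tends to zero for suitable $k$ and $\eta$.

### 3.3 General graphs and unmeasured confounding

Other counterfactual quantities involve more than second moments. For categorical variables, these can be recovered as well.

Let $V$ be a categorical variable with potential values $V(x)=f(x,X,U)$. Here $x$ ranges over finitely many configurations of the parents of $V$, each of positive probability. The parents, $X$ and $U$ are mutually independent, and $U$ is never measured. The fully adjusted regression

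$$F=\big(P\{V(x)=v\mid X\}\big)_{x,v}$$

is a random point in a product of simplices $\Lambda$. Its Hoeffding components $F_T$ are identified for $T\subseteq S$. In this subsection, $\tau_k$, $\varepsilon_k$ and diffuseness refer to the unnormalized weights $w_T=E\|F_T\|^2$.

Define the *amplified regression*

$$F^{[t]}=\operatorname{proj}_\Lambda\Big\{EF+\sum_{T\subseteq S}t^{|T|/2}F_T\Big\},$$

where $\operatorname{proj}_\Lambda$ is Euclidean projection. It is an identified function of the measured causes.

**Theorem 4.** *Consider a diffuse sequence satisfying Assumptions 1 and 2, with $\Lambda$ fixed and all $p_i$ equal to a fixed $p\in(0,1)$. Suppose each cause is categorical, with all category probabilities at least a fixed $\pi_0>0$. Then, for every continuous $\varphi:\Lambda\to\mathbb R$,*

$$E\{\varphi(F^{[1/p]})\mid S\}-E\varphi(F)\longrightarrow0\quad\text{in probability}.$$

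*If $U$ is absent, the same holds with $1/p$ replaced by the positive solution $\hat t$ of the identified equation*

$$\sum_{T\subseteq S}t^{|T|}w_T=\sum_{x,v}P(v\mid x)\{1-P(v\mid x)\},$$

*where $\hat t=1$ if the left side vanishes identically.*

When $U$ is absent, $F$ has entries in $\{0,1\}$. Amplification then turns predicted probabilities into nearly deterministic potential values, with asymptotically the correct joint law across all interventions.

**Corollary 1.**

*(a) Consider an NPSEM-IE on any fixed acyclic graph with fixed finite ranges, in which every parent configuration has positive probability. Suppose the error of each variable other than the exposure consists of its own family of causes, satisfying the conditions of Theorem 4 with $U$ absent and with its own unknown $p$. Then functionals of the observed law recover, with error tending to zero in probability, the joint law of any fixed collection of nested counterfactuals under interventions on the exposure. This includes every natural PSE, whatever the number of recanting witnesses.*

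*(b) Let $V=(A,Z,M,Y)$ be categorical, and allow the causes to affect all four variables, so that the NPSEM-IE holds only conditionally on the whole of $X$. Suppose that $V$, regarded as a variable without parents, satisfies the conditions of Theorem 4 with $p$ known. Suppose also that every cell of $(A,Z,M)$ has probability at least a known $\pi_1>0$ given $X$. Then the total effect, $\psi_1^{ne}$ and $\psi_4^{ne}$ are recovered in the same sense. So are the sharp bounds on $\psi_2^{ne}$ and $\psi_3^{ne}$ that would be available if all causes were measured.*

Part (b) recovers the bounds of Levis and Bonvini (2026) conditional on all of $X$, although only a fraction $p$ of its coordinates is observed.

### 3.4 Dependent causes and estimation

**Dependent causes.** Theorems 1 and 3 use independence of the causes only through (3). Suppose instead that the causes are real-valued and Markov to a directed acyclic graph, with parent sets $\mathrm{pa}(i)$.

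Let $\zeta_i$ be the conditional distribution function of $X_i$ given its parents, evaluated at $X_i$ and independently randomized at atoms. The innovations $\zeta_i$ are independent uniforms, and $X$ is almost surely a function of them (Rüschendorf, 2009). Let $w_T^\zeta,\rho_T^\zeta,\tau_k^\zeta,\varepsilon_k^\zeta$ be the quantities of Section 2.2 for the innovations. Put $\bar T=T\cup\bigcup_{i\in T}\mathrm{pa}(i)$.

**Proposition 2.** *Suppose the analyst knows which measured causes have all their parents measured, and knows those parents. Define*

$$w_T=\sum_{R:\bar R=T}w_R^\zeta,\qquad \rho_T=\sum_{R:\bar R=T}\rho_R^\zeta,$$

*and construct $C$, $Q$ and $N^\pm$ from these coefficients. Then Theorems 1 and 3 hold without Assumption 1. If each cause has at most $D$ parents and at most $D$ children, then $\tau_k\le(D+1)\tau_k^\zeta$ and $\varepsilon_{(D+1)k}\le\varepsilon_k^\zeta$.*

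**Estimation.** Only $2k$ coefficients are needed to compute $C_k$ and $Q_k$. As with other quadratic functionals (see Kong and Valiant, 2018), they can be estimated from far fewer observations than the regression has terms.

**Proposition 3.** *In the setting of Theorem 1, let $Z$ and $M$ have fixed finite ranges, let $h$ be the indicator vector with $B=c$, and let $Y$ be uniformly bounded. Suppose that $\kappa$ and all cell probabilities of $(A,Z,M)$ are bounded away from zero. Suppose also that the causes have a bounded number of categories and that the laws of the measured causes are known. For fixed $k$ and $p$, there is an estimator of $\psi_j^{ne}$ from $n$ independent subjects that does not use $p$ and has error*

$$O_P\big(\delta_k+n^{-1/2}+d^{k/2}/n\big).$$

## 4 Discussion

Le et al. (2026) traced the disagreement between twin and natural effects to the dependence between $Z(0)$ and $Z(1)$. When the measured covariates are a random sample of many small causes, the dependence of the twin functional on its adjustment set contains this information. Calibration extracts it at the optimal worst-case rate, and recovers magnitude, sign and ranking without monotonicity.

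These results do not contradict classical non-identification. For a fixed $S$, the unmeasured causes can always be made to act differently from the measured ones. Our guarantees hold for a fixed mechanism, with high probability over the selection of covariates.

There are several limitations. First, Assumption 2 is substantive and cannot be verified from the data. It is more credible for broad measurement panels than for a short list of hand-picked variables. Theorem 3 allows $p$ to be treated as a sensitivity parameter.

Second, calibration with unknown $p$ requires every source of variation in $Z$ to have the same chance of measurement. If arbitrary unmeasurable noise is allowed and nothing is known about $p$, then $p=1$ cannot be excluded, and nothing is gained over existing bounds.

Third, $\varepsilon_k$ may decay slowly for categorical variables. The bound of Theorem 1 then improves only logarithmically with the number of causes, and the sample size required in Proposition 3 grows quickly with $k$. Theorem 3 accounts for the sampling of covariates but not of subjects, and we have not studied estimation in the setting of Theorem 4.

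## Appendix

## A Error of the calibrated twin effects

Write $L_T=p^{-|T|}1\{T\subseteq S\}$ and $I_i=\sum_{T\ni i,\,|T|\le k}w_T$.

**Lemma A1.** *Let all $p_i=p$. Let $w_T\ge0$ have total $\omega$, and let $|x_T|\le w_T$. Then*

$$\Big\{E_S\Big(\sum_{|T|\le k}x_TL_T-\sum_Tx_T\Big)^2\Big\}^{1/2}\le\sqrt{\omega\tau_k(p^{-k}-1)}+\varepsilon_k,$$

$$E_S\Big|\sum_Tx_TL_T-\sum_Tx_T\Big|\le\sqrt{\omega\tau_k(p^{-k}-1)}+2\varepsilon_k .$$

*Proof.* We have $E_SL_T=1$ and $\operatorname{Cov}(L_T,L_{T'})=p^{-|T\cap T'|}-1\ge0$. By convexity, $p^{-l}-1\le(l/k)(p^{-k}-1)$ for $0\le l\le k$. Therefore

$$\operatorname{Var}\sum_{|T|\le k}x_TL_T\le\frac{p^{-k}-1}{k}\sum_{|T|,|T'|\le k}w_Tw_{T'}|T\cap T'|=\frac{p^{-k}-1}{k}\sum_iI_i^2 .$$

Also $\sum_iI_i^2\le\tau_k\sum_iI_i\le\tau_kk\omega$. The terms with $|T|>k$ contribute at most $\varepsilon_k$ to the first bound. They contribute at most $2\varepsilon_k$ to the second, because $E_S|L_T-1|\le2$. ∎

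**Lemma A2.** *Let $C(t)=\sum_{l\ge1}\gamma_lt^l$ and $Q(t)=\sum_{l\ge1}v_lt^l$ be polynomials with $|\gamma_l|\le v_l$, and define $\hat t$ as in Section 3.1. Then $|C(\hat t)|\le1$ and*

$$|C(\hat t)-\rho|\le|C(1/p)-\rho|+|Q(1/p)-1| .$$

*Proof.* If $Q\equiv0$, then $C\equiv0$ and both claims are immediate. Otherwise $|C(\hat t)|\le Q(\hat t)=1$. The numbers $\hat t^{\,l}-p^{-l}$ all have the same sign, so

$$|C(\hat t)-C(1/p)|\le\sum_lv_l|\hat t^{\,l}-p^{-l}|=|Q(\hat t)-Q(1/p)|=|1-Q(1/p)| .\qquad∎$$

**Proof of Theorem 1.** Paths 1 and 4 have no error. By (2), the absolute error for paths 2 and 3 is $\kappa$ times the absolute error in $\rho$.

By (3), Lemma A2 applies to $(C_k,Q_k)$ and to $(C,Q)$. Bound its two terms by Lemma A1, with $\omega=1$ and with $x_T=\rho_T$ and $x_T=w_T$ in turn. This gives root mean square error at most $2\delta_k$ for the truncated version, and mean absolute error at most $4\delta_l$, for every $l$, for the untruncated version. The error in $\rho$ also never exceeds 2.

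A wrong sign or rank requires an error of at least $\Delta/2$ in the effects of paths 2 and 3. Markov's inequality for the squared error gives the last claim. ∎

**Proof of Proposition 1.** Write $G=g(L)$. If $g$ is $K$-Lipschitz, then

$$\sum_{T\ni i}E\|G_T\|^2=E\|G-\Pi_{[d]\setminus\{i\}}G\|^2\le E\|g(L)-g(L-\ell_i)\|^2\le K^2E\|\ell_i\|^2 .$$

The right side tends to zero uniformly in $i$. Summing over $i$ gives $\sum_T|T|\,E\|G_T\|^2\le K^2r$, so the terms of order above $k$ have total weight at most $K^2r/k$.

Now let $g$ be bounded and almost everywhere continuous. Given $u>0$, choose a bounded Lipschitz $g'$ within $u$ of $g$ in $L^2$ of the standard normal law. By the central limit theorem, $\limsup E\|g(L)-g'(L)\|^2\le u^2$. The square root of any partial sum of Hoeffding weights is the norm of an orthogonal projection. Replacing $g'$ by $g$ therefore changes it by at most $u+o(1)$, and $u$ is arbitrary.

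In both cases $\liminf\sigma^2$ is at least the positive variance of $g$ under the normal law, so normalization preserves these limits. ∎

## B The lower bound

**Proof of Theorem 2.** In the Gaussian scenario, $\psi_j^{ne}$ is a fixed constant plus or minus $\theta\varrho$, where $\varrho=\operatorname{corr}\{Z(0),Z(1)\}$. It suffices to bound the error for $\varrho$. We omit the fixed means of $Z(0)$ and $Z(1)$.

*First family.* Let $J=\lceil1/\tau\rceil$, and take $J$ disjoint blocks of $k$ standard normal causes. For block $l$, put

$$\chi_l=X_{l,1}\prod_{i=2}^k\operatorname{sign}(X_{l,i}).$$

The $\chi_l$ are independent standard normals. Each is odd in every coordinate of its block, so its only Hoeffding component is that of the whole block. For $e\in\{-1,1\}^J$, let

$$Z(0)=J^{-1/2}\sum_l\chi_l,\qquad Z(1)=J^{-1/2}\sum_le_l\chi_l .$$

Then $\tau_k=1/J\le\tau$, $\varepsilon_k=0$ and $\varrho=J^{-1}\sum_le_l$.

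Given $X_S$, the $\chi_l$ remain independent, and $\chi_l$ is symmetric unless its whole block is measured. The observed law therefore depends on $e$ only through the fully measured blocks. Their number $N$ is binomial with parameters $J$ and $u=p^k$.

Put a prior on $e$: draw $\Theta\sim\mathrm{Beta}(\frac12,\frac12)$, and let the $e_l$ be independent with $P(e_l=1\mid\Theta)=\Theta$. Distinct signs have covariance $\frac12$, so a sum of $r$ signs has second moment $r(r+1)/2$. Given the $N$ signs of the fully measured blocks, every other sign has posterior mean equal to their sum divided by $N+1$. With $r=J-N$, the Bayes risk for $\varrho$ given $S$ is thus at least

$$\frac1{J^2}\Big\{\frac{r(r+1)}2-\frac{r^2N}{2(N+1)}\Big\}=\frac{(J+1)(J-N)}{2J^2(N+1)} .$$

The identity $\binom Jn\frac{J-n}{n+1}=\binom J{n+1}$ gives

$$E\,\frac{J-N}{N+1}=\frac{1-u}{u}\{1-(1-u)^J\}.$$

Put $x=(p^{-k}-1)/J$. Bernoulli's inequality gives $(1-u)^{-J}\ge1+1/x$, so $1-(1-u)^J\ge1/(1+x)$. The Bayes risk is therefore at least

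$$\frac{x}{2(1+x)}\ge\frac{\min(1,x)}4\ge\frac{\min\{1,\tau(p^{-k}-1)\}}8,$$

where the last step uses $1/J\ge\tau/2$.

*Second family.* Add a block of size $K>k$ with $p^K\le\frac12$, and define $\chi_0$ from it in the same way. Let

$$Z(0)=\sqrt{\tfrac{1-\varepsilon}J}\sum_{l=1}^J\chi_l+\sqrt\varepsilon\,\chi_0,\qquad Z(1)=\sqrt{\tfrac{1-\varepsilon}J}\sum_{l=1}^J\chi_l\pm\sqrt\varepsilon\,\chi_0 .$$

Both models belong to $\mathcal M$, and their correlations differ by $2\varepsilon$. Their observed laws coincide with probability at least $\frac12$. One of the two mean squared errors is therefore at least $\varepsilon^2/2$.

Combining the families, the worst root mean square error for $\varrho$ is at least

$$\frac1{\sqrt8}\max\Big[\min\big\{1,\sqrt{\tau(p^{-k}-1)}\big\},\ \varepsilon\Big]\ge\frac1{2\sqrt8}\min\Big\{1,\sqrt{\tau(p^{-k}-1)}+\varepsilon\Big\}.$$

Since $2\sqrt8<6$ and $\kappa=|\theta|$, the result follows. ∎

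## C Bounds under unequal selection

**Proof of Theorem 3.** By (3), $\sum_Tw_T^\pm=(1\pm\rho)/2$. Since $N^\pm\le\sum_Tw_T^\pm L_T$ and $E_SL_T\le1$,

$$E_SN^\pm\le(1\pm\rho)/2 .$$

Fix a sign, write $N(S)$ for the value of the program, and let $y$ be an optimizer. The function $N$ is non-decreasing in $S$. Deleting the coordinates $y_T$ with $i\in T$ gives a feasible point for $S\setminus\{i\}$. Hence

$$0\le N(S)-N(S\setminus\{i\})\le\sum_{T\ni i}y_T\le\eta ,$$

and these differences sum over $i$ to at most $kN(S)$.

The Efron–Stein inequality states that a function $N$ of independent variables satisfies $\operatorname{Var}N\le\sum_iE(N-N_i)^2$, for any $N_i$ that does not depend on the $i$th variable. Taking $N_i=N(S\setminus\{i\})$ gives

$$\operatorname{Var}N^\pm\le k\eta\,E_SN^\pm\le k\eta(1\pm\rho)/2 .$$

By Chebyshev's inequality, the two events $N^\pm>(1\pm\rho)/2+s$ have total probability at most $k\eta/s^2=\alpha$. Outside these events, $\rho\in I$.

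Now let all $p_i=p$, and put $\lambda_i=\sum_{T\ni i,\,|T|\le k}w_TL_T$. Set $y_T^\pm=w_T^\pm L_T$ if $\lambda_i\le\eta$ for every $i\in T$, and $y_T^\pm=0$ otherwise. Both points are feasible, so

$$N^++N^-\ge Q_k(1/p)-\sum_i\lambda_i1\{\lambda_i>\eta\}\ge Q_k(1/p)-\eta^{-1}\sum_i\lambda_i^2 .$$

For sets of size at most $k$, $E_SL_TL_{T'}\le p^{-k}$. Thus $\sum_iE_S\lambda_i^2\le p^{-k}\sum_iI_i^2\le p^{-k}k\tau_k$. Lemma A1 gives $E_S|Q_k(1/p)-1|\le\delta_k$. The length of $I$ is at most $2(1-N^+-N^-)_++4s$, which proves the claim. ∎

## D Recovery of the counterfactual law

We use the replacement argument of Mossel et al. (2010), together with the following consequence of hypercontractivity (O'Donnell, 2014, Chapter 10).

> Consider independent finite random variables whose atoms all have probability at least $\lambda$. If a real function $G$ is a sum of terms that each depend on at most $k$ of them, then $\|G\|_3\le K(k,\lambda)\|G\|_2$. The constant does not depend on the number of variables.

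**Proof of Theorem 4.** The total weight $\omega=E\|F-EF\|^2$ is bounded, since $\Lambda$ is fixed. Let $\tilde F^{[t]}$ denote the amplified regression before projection. The map $\varphi\circ\operatorname{proj}_\Lambda$ is bounded and uniformly continuous, and it equals $\varphi$ at $F$. By mollification, it suffices to prove the claim for $\tilde F^{[t]}$ and a bounded function $\varphi$ on the ambient space with three bounded derivatives.

*Step 1: truncation.* Let $\xi_i=p^{-1/2}1\{i\in S\}$, so that $E\xi_i^2=1$. Fix $k$ and define

$$G(X)=EF+\sum_{|T|\le k}F_T(X),\qquad \tilde G(X)=EF+\sum_{|T|\le k}F_T(X)\prod_{i\in T}\xi_i .$$

By orthogonality, with expectation over both $X$ and $S$,

$$E\|F-G\|^2=E\|\tilde F^{[1/p]}-\tilde G\|^2=\varepsilon_k. \tag{5}$$

*Step 2: replacement.* Let $X'$ be an independent copy of $X$. For $l=0,\dots,d$, put

$$K_l=(EF,EF)+\sum_{|T|\le k}\big(F_T(X),F_T(X')\big)\prod_{i\in T,\ i\le l}\xi_i .$$

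Then $K_0=(G(X),G(X'))$ and $K_d=(\tilde G(X),\tilde G(X'))$.

Separating the terms with $l\in T$ gives $K_{l-1}=R_l+D_l$ and $K_l=R_l+\xi_lD_l$. Here $R_l$ does not involve $(X_l,X_l')$, and $D_l$ has mean zero when $(X_l,X_l')$ is integrated out. Moreover, $\xi_l$ is independent of $(R_l,D_l)$.

Let $\Phi$ have three bounded derivatives, and expand $\Phi(K_l)$ and $\Phi(K_{l-1})$ about $R_l$. Both linear terms have mean zero. The quadratic terms have equal means because $E\xi_l^2=1$. Hence

$$|E\Phi(K_l)-E\Phi(K_{l-1})|\lesssim E\|D_l\|^3 ,$$

where implied constants depend only on $\Phi,k,p,\pi_0$ and $\Lambda$.

The triples $(X_i,X_i',\xi_i)$ are independent, with atoms of probability at least $\pi_0^2\min(p,1-p)$. Each term of $D_l$ involves at most $k$ triples, and $E\|D_l\|^2=2I_l$. Hypercontractivity, applied to each coordinate, gives $E\|D_l\|^3\lesssim I_l^{3/2}$. Therefore

$$|E\Phi(K_d)-E\Phi(K_0)|\lesssim\sum_lI_l^{3/2}\le k\omega\sqrt{\tau_k}\longrightarrow0 .$$

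*Step 3: conditioning on $S$.* Take $\Phi(y,y')=\{\varphi(y)-E\varphi(G)\}\{\varphi(y')-E\varphi(G)\}$. Then $E\Phi(K_0)=0$, while

$$E\Phi(K_d)=E_S\big[E\{\varphi(\tilde G)\mid S\}-E\varphi(G)\big]^2 .$$

Step 2 shows that this tends to zero. Together with (5), it gives

$$\limsup E_S\big|E\{\varphi(\tilde F^{[1/p]})\mid S\}-E\varphi(F)\big|\le2\operatorname{Lip}(\varphi)\limsup\sqrt{\varepsilon_k}.$$

Letting $k\to\infty$ proves the first claim.

*Step 4: calibration.* If $U$ is absent, the entries of $F$ are indicators, so the right side of the equation for $\hat t$ equals $\omega$. If the left side vanishes identically, $\tilde F^{[t]}$ does not depend on $t$. Otherwise, use $(\sqrt x-\sqrt y)^2\le|x-y|$ and the sign argument of Lemma A2 to obtain

$$E\big\{\|\tilde F^{[\hat t]}-\tilde F^{[1/p]}\|^2\mid S\big\}\le\sum_{T\subseteq S}\big|\hat t^{\,|T|}-p^{-|T|}\big|\,w_T=\Big|\omega-\sum_Tw_TL_T\Big| .$$

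By Lemma A1 and diffuseness, the last expression tends to zero in mean. ∎

**Proof of Corollary 1.** (a) The parents of a variable $V$ are independent of its causes, so Theorem 4 applies to $V$. For any map $r$ from parent configurations to values of $V$,

$$P\{V(x)=r(x)\text{ for all }x\}=E\prod_xF_{x,r(x)} .$$

Theorem 4 recovers each of these finitely many probabilities. The response functions of different variables are independent, and together they determine every nested counterfactual. The probability of any event concerning these counterfactuals is thus a fixed polynomial in recovered quantities.

(b) Here $F$ is the conditional law of $(A,Z,M,Y)$ given $X$. It lies in the compact set $\Lambda_1\subseteq\Lambda$ defined by the positivity bound. On $\Lambda_1$, the following are continuous functions of $F$: the means $E(Y_j\mid X)$ for $j\ne2$, the conditional version $c_X$ of $c$, and the conditional laws of $Z(0)$ and $Z(1)$.

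The mean $E(Y_2\mid X)$ is the integral of $c_X$ under a coupling of the last two laws. It therefore lies between the minimum $\varphi^-(F)$ and the maximum $\varphi^+(F)$ over all such couplings. The value of a finite transport problem is continuous in its cost and margins, so $\varphi^\pm$ are continuous on $\Lambda_1$. Extend all these functions continuously to $\Lambda$. Theorem 4 then recovers $E(Y_j)$ for $j\ne2$, and $E\varphi^\pm(F)$.

For sharpness, choose any coupling for each value of $X$, and generate $(Z(0),Z(1))$ from it with an independent uniform error. This leaves the law of $(X,A,Z,M,Y)$ unchanged, and hence preserves every assumption. Mixtures of the minimizing and maximizing couplings attain every value of $E(Y_2)$ in $[E\varphi^-(F),E\varphi^+(F)]$. ∎

## E Dependent causes and estimation

**Proof of Proposition 2.** The first three statements in (3) hold for the innovations and are preserved by grouping. If $\bar R\subseteq S$, then $\zeta_R$ is an identified function of $X_S$ and the analyst's own randomization. Thus $E\{h(Z(b))\mid\zeta_{R'}\}=E\{h(Z)\mid A=b,\zeta_{R'}\}$ is identified for every $R'\subseteq R$, and so are $w_R^\zeta$ and $\rho_R^\zeta$. This proves (3). The proofs of Theorems 1 and 3 use only (2), (3) and Assumption 2.

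Finally, $|R|\le|\bar R|\le(D+1)|R|$, and $i\in\bar R$ requires $R$ to contain $i$ or one of its children. These facts give the two inequalities. ∎

**Proof of Proposition 3.** Condition on $S$, and fix $l\le k$. Let $\{\phi_\nu\}$ be an orthonormal product basis for the Hoeffding components of order $l$ in $X_S$. It has $N_l=O(d^l)$ elements. Define

$$\beta_{b,\nu}=E\{h(Z)\phi_\nu(X_S)\mid A=b\},\qquad D_l^{bb'}=\sum_\nu\beta_{b,\nu}\beta_{b',\nu}^{\top}.$$

The degree-$l$ coefficients of $Q$ and $C$ are

$$v_l=\operatorname{tr}(D_l^{00}+D_l^{11})/\sigma^2,\qquad \gamma_l=\langle B,D_l^{a^*a}\rangle_{\mathrm F}/\kappa ,$$

where the subscript $\mathrm F$ denotes the Frobenius inner product.

Split each arm in half. Estimate the two factors in $D_l^{bb'}$ by sample means from disjoint halves, whose sizes $n_1,n_2$ are of order $n$ with probability tending to one. This gives an unbiased two-sample U-statistic with kernel

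$$h(Z)h(Z')^\top\sum_\nu\phi_\nu(X_S)\phi_\nu(X'_S).$$

Since $\|h\|=1$, the kernel has second moment $N_l$. Its conditional mean given either subject has second moment at most 1, by Bessel's inequality. Hence

$$E\|\hat D_l^{bb'}-D_l^{bb'}\|_{\mathrm F}^2\le\frac1{n_1}+\frac1{n_2}+\frac{N_l}{n_1n_2}.$$

The quantities $B,\sigma^2,\kappa,\mu$ and $E(Y_j)$ for $j\ne2$ are estimated at rate $n^{-1/2}$ from cell frequencies and cell means. Since $B$ is bounded and $\kappa$ is bounded away from zero, so is $\sigma^2$. Thus $v_l$ and $\gamma_l$ are estimated with error $O_P(r_n)$, where $r_n=n^{-1/2}+d^{k/2}/n$.

Replace $\hat v_l$ by its positive part, and then clip $\hat\gamma_l$ to $[-\hat v_l,\hat v_l]$. Since $|\gamma_l|\le v_l$, the errors remain $O_P(r_n)$. Apply Lemma A2 to the estimated polynomials. At $t=1/p$ they differ from $C_k$ and $Q_k$ by $O_P(r_n)$, and by Lemma A1 these differ from $\rho$ and $1$ by $O_P(\delta_k)$. Substitution in (2) completes the proof. ∎
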